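# Estimating the Out-of-Sample Error Distribution of Convex Interpolators from Their Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the out-of-sample error distribution of the interpolator that minimizes an arbitrary convex penalty. For the $\ell_2$ penalty, an exact leave-one-out formula gives a consistent estimator of this distribution. For basis pursuit, the analogous formulas divide by zero. We prove that a shortcut nevertheless holds for every convex penalty: asymptotically, the vector of leave-one-out residuals is a scalar multiple of the vector of Lagrange multipliers. One refit determines the scalar, so two fits recover the $n$ leave-one-out residuals and the entire error distribution. We work in the proportional regime, with features that are linear transforms of independent components, and assume that the prediction error is of the order of the noise. The response need not follow any model, and the penalty need not be smooth, separable or strongly convex. The result extends to all nonnegative regularization levels. Subject to an observable condition on the multipliers, it also extends to features whose quadratic forms concentrate, and both of these conditions are necessary. As an application, we obtain prediction intervals for interpolators with asymptotically exact training-conditional coverage, even for discrete data.

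## 1 INTRODUCTION

The training residuals of an interpolator vanish, so they say nothing about its error at a new point. For ridge regression, Patil et al. (2022) showed how to get around this. As the regularization parameter tends to zero, the residuals and the denominator of generalized cross-validation (GCV) vanish at the same rate. The limiting ratios track the residuals of leave-one-out cross-validation (LOOCV), and their empirical distribution estimates the out-of-sample error distribution. These authors closed by asking what happens for models without an exact leave-one-out formula, and especially for other interpolators.

Their cancellation fails for the $\ell_1$ penalty. If $p>n$ and the data have a density, the lasso has exactly $n$ nonzero coefficients for all small $\lambda>0$. Its residual vector is nonzero, while its GCV denominator $1-\mathrm{df}/n$ is zero. Every leverage equals one, so approximate leave-one-out formulas are undefined as well.

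We show that the numerator of GCV remains informative. The residuals divided by $\lambda$ are the dual variables of the fitting problem, and at $\lambda=0$ they become the Lagrange multipliers of the interpolation constraints. For any convex penalty, they approximate the leave-one-out residuals up to one common factor.

### 1.1 Summary of Contributions

- The rescaled multipliers reproduce the out-of-sample error distribution in 2-Wasserstein distance, even for a data-dependent $\lambda\ge0$ (Theorems 1 and 2).
- The leave-one-out residuals are asymptotically proportional to the multipliers. Hence LOOCV is consistent, and so is a version of GCV that needs one refit (Theorem 3).
- Concentration of quadratic forms of the features is necessary for this shortcut, already for quadratic penalties (Theorem 4).
- For Gaussian data, the shortcut holds whenever $\log p=o(n)$, which includes regimes of benign overfitting (Proposition 5).
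- Plug-in estimators of error functionals are consistent, and prediction intervals have asymptotically exact conditional coverage with no density assumption (Corollaries 6 to 8).

### 1.2 Related Work

GCV goes back to Golub et al. (1979), and the ridgeless shortcut is from Hastie et al. (2022). Approximate leave-one-out formulas for other penalties were developed by Rad and Maleki (2020) and by Wang et al. (2018), who give a dual derivation. Guarantees for nonsmooth penalties with an added ridge term appear in Auddy et al. (2024) and Lin et al. (2026). For Gaussian linear models, Bellec (2023) justifies GCV for convex penalties, and Celentano et al. (2023) describe the lasso residuals. These results do not cover $\mathrm{df}=n$.

The closest work is Bellec (2025, 2026). It shows that leave-one-out predictions differ from fitted values by a common multiple of the loss derivative, a relation also central to El Karoui et al. (2013). It assumes Gaussian features, single-index responses, a smooth Lipschitz loss and a strongly convex penalty, and obtains squared error $O(1/n)$. Tan and Bellec (2026) use dual iterates to estimate risk along a fixed number of primal-dual steps. Koehler et al. (2021) and Li and Wei (2021) analyze the risk of non-Euclidean interpolators under Gaussian models.

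In comparison, we treat only squared loss and give no rates. Our results (1) include exact interpolation, (2) need no curvature of the penalty, (3) allow an arbitrary dependence of the response on the features, and (4) allow non-Gaussian features.

Our main tools are versions of the inequalities of Gordon (1985, 1988) under the quadratic form condition of Bai and Zhou (2008) and Yaskov (2016). Universality results under other conditions appear in Oymak and Tropp (2018), Montanari and Saeed (2022) and Han and Shen (2023). We add rows one at a time, as in Srivastava and Vershynin (2013), while reducing a Gaussian field. Zhang et al. (2026) use such an exchange under a Poincaré inequality. The concavity of localized Gaussian widths is used as in Chatterjee (2014). Lemma 9 combines the information bound of Russo and Zou (2016) with a smoothing idea similar to that of Aden-Ali (2025).

## 2 PRELIMINARIES

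We observe i.i.d. copies $(x_i,y_i)$, $i=1,\dots,n$, of $(x_0,y_0)\in\mathbb R^p\times\mathbb R$, collected in $X$ and $y$. The dimension, data distribution and penalty may all depend on $n$.

### 2.1 Convex Regularization and Interpolation

Let $g$ be a deterministic closed proper convex function on $\mathbb R^p$. Consider

$$\min_\beta\ \frac1{2n}\|y-X\beta\|^2+\lambda g(\beta)\quad(\lambda>0),\qquad\quad \min_{\beta:\,X\beta=y}\ g(\beta)\quad(\lambda=0).\tag{1}$$

A *fit* is a measurable choice of $\lambda\ge0$, $\widehat\beta\in\mathbb R^p$ and nonzero *multipliers* $\nu\in\mathbb R^n$ satisfying the optimality conditions

$$y-X\widehat\beta=\lambda\nu,\qquad X^\top\nu/n\in\partial g(\widehat\beta).\tag{2}$$

It need not be unique, and need only exist with probability tending to one. We write

$$u=\sqrt n\,\nu/\|\nu\|,\qquad \rho=\|y-X\widehat\beta\|/\sqrt n$$

for the normalized multipliers and the root mean squared training error.

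### 2.2 Out-of-Sample Error

Our targets are the conditional law of the error at an independent test point, and its root second moment:

$$P=\mathcal L\big(y_0-x_0^\top\widehat\beta\mid \widehat\beta\big),\qquad R^2=\int a^2\,dP(a).$$

Assume $\Sigma=\mathbb E[x_0x_0^\top]$ is invertible. Let $\beta^\star=\Sigma^{-1}\mathbb E[x_0y_0]$, and assume $\sigma^2=\mathbb E(y_0-x_0^\top\beta^\star)^2>0$. The vector

$$z=\big(\Sigma^{-1/2}x_0,\ (y_0-x_0^\top\beta^\star)/\sigma\big)\in\mathbb R^{p+1}$$

satisfies $\mathbb E[zz^\top]=I$, whether or not a linear model holds.

### 2.3 Cross-Validation

For deterministic $\lambda$, let $\widehat\beta_{-I}$ be the solution of (1) with least Euclidean norm after the rows in $I$ are deleted. We keep the factor $1/n$, and set $\widehat\beta_{-I}=0$ if there is no solution. The leave-one-out residuals are $e_i=y_i-x_i^\top\widehat\beta_{-i}$. For $g=\|\cdot\|^2/2$, the classical shortcut reads

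$$\nu=(XX^\top/n+\lambda I)^{-1}y,\qquad e_i=\nu_i\big/[(XX^\top/n+\lambda I)^{-1}]_{ii}.\tag{3}$$

### 2.4 Proposed Estimators

Draw one index $J$, equal to $j$ with probability $\nu_j^2/\|\nu\|^2$, and compute $e_J$ by refitting. With $\delta(\cdot)$ denoting a point mass, define

$$\widehat P^{\rm gcv}=\frac1n\sum_{i=1}^n\delta\Big(\frac{e_J}{\nu_J}\,\nu_i\Big),\qquad \widehat P^{\rm loo}=\frac1n\sum_{i=1}^n\delta(e_i).\tag{4}$$

The first estimator needs no derivative of $g$, no knowledge of $\Sigma$ and no tuning parameter.

## 3 DISTRIBUTION ESTIMATION

**Assumption 1** (Dimension and moments). For constants $\gamma$ and $M_4$, we have $p\le\gamma n$ and $\mathbb E(z^\top v)^4\le M_4\|v\|^4$ for all $v$. Also, $\|X\Sigma^{-1/2}\|_{\rm op}=O_P(\sqrt n)$.

**Assumption 2** (Quadratic forms). With $\tilde x=\Sigma^{-1/2}x_0$,
$$\sup_{\|A\|_{\rm op}\le1}\mathbb E\big|\tilde x^\top A\tilde x-\operatorname{tr}A\big|=o(n).$$

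**Assumption 3** (Bounded error). $R=O_P(\sigma)$.

We say the features have *independent components* if the entries of $\tilde x$ are i.i.d. and centered, with uniformly bounded moments of some order $4+\mu>4$. Then Assumptions 1 and 2 hold as soon as $p\le\gamma n$, $\mathbb Ey_0^4$ is bounded and $\sigma$ is bounded below. This follows from direct moment calculations and (F2) in Appendix F. Assumption 3 is verified for standard penalties in Corollary 8.

We call the multipliers *spread* if, for every $\alpha>0$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\frac1n\sum_{i=1}^nu_i^2\,\mathbb I\{|u_i|>K\}>\alpha\Big)=0.$$

**Theorem 1** (Distribution of the multipliers). *Under Assumptions 1 to 3, for any sequence of fits,*

$$W_2\Big(\frac1n\sum_{i=1}^n\delta(Ru_i),\ P\Big)=o_P(\sigma)\tag{5}$$

*if and only if the multipliers are spread.*

Spreadness concerns an observed vector. In the main cases of interest it is automatic.

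**Theorem 2** (Spread multipliers). *Under Assumptions 1 to 3, the multipliers of any sequence of fits are spread if either*

*(a) $\rho\ge c\sigma$ with probability tending to one, for a constant $c>0$; or*

*(b) the features have independent components.*

Case (b) includes $\lambda=0$ and every convex $g$. Both theorems allow $\lambda$ to be chosen from the data in any way.

## 4 THE SHORTCUT FORMULA

Our main result identifies the multipliers coordinate by coordinate and supplies the unknown scale $R$.

**Theorem 3** (Shortcut formula). *Suppose Assumptions 1 to 3 hold, $\lambda=\lambda_n\ge0$ is deterministic, and the multipliers are spread. Then*

$$\frac1n\sum_{i=1}^n(e_i-Ru_i)^2=o_P(\sigma^2)\qquad\text{and}\qquad \frac{e_J}{u_J}=R+o_P(\sigma).\tag{6}$$

*Consequently, $W_2(\widehat P^{\rm gcv},P)$ and $W_2(\widehat P^{\rm loo},P)$ are both $o_P(\sigma)$.*

Assumption 3 cannot simply be dropped. For standard Gaussian features with $p=n$ and $\lambda=0$, the ratio of two denominators in (3) has the $F_{2,2}$ distribution for every $n\ge2$. Assumption 2 is necessary in the following sense.

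**Theorem 4** (Necessity). *Suppose Assumption 1 holds, $y_0$ is standard normal and independent of $x_0$, and $\lambda=1$. Suppose the first part of (6) holds for $g(\beta)=\beta^\top\Omega\beta/2$ whenever the eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ are bounded away from $0$ and $\infty$. Then Assumption 2 holds.*

For Gaussian data, the dimension may be much larger than $n$.

**Proposition 5** (Higher dimensions). *If $(x_0,y_0)$ is centered Gaussian, Theorems 1 and 3 hold with Assumptions 1 and 2 replaced by $\log p=o(n)$. If $\lambda$ is deterministic and $\nu$ is almost surely unique, the multipliers are spread.*

**Proof overview.** Remove a small fraction of the observations. Two comparison inequalities show that all nearly optimal coefficient vectors for the remaining data have nearly the same risk. They form a convex set inside a thin spherical shell, so this set has small diameter. The removed rows map a convex set of small diameter to an approximate Euclidean ball, centered at their held-out residuals. By (2), their multipliers are normal to this image, and a normal to a ball is radial. Hence the multipliers are nearly parallel to the held-out residuals. Since the argument uses only the direction of $\nu$, it does not degenerate as $\lambda\to0$. Complete proofs are in the supplement.

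## 5 APPLICATIONS

### 5.1 Functional Estimation

Let $\widehat P$ be either estimator in (4).

**Corollary 6** (Linear functionals). *Assume the conditions of Theorem 3, with $\sigma$ bounded. For every continuous $t$ of at most quadratic growth, $\int t\,d\widehat P-\int t\,dP\to0$ in probability.*

### 5.2 Prediction Intervals

Wasserstein convergence alone does not give coverage, because $P$ could have atoms. A gap between test and training error rules out large atoms, and every interpolator has such a gap.

**Corollary 7** (Conditional coverage). *Assume the conditions of Theorem 3. Suppose $R-\rho\ge c\sigma$ with probability tending to one, for a constant $c>0$, as is always the case when $\lambda=0$. Then the distribution functions of $\widehat P$ and $P$ differ uniformly by $o_P(1)$. In particular, if $\widehat Q$ is the quantile function of $\widehat P$ and $0<\tau_l<\tau_u<1$, then*

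$$\mathbb P\Big(y_0\in\big[x_0^\top\widehat\beta+\widehat Q(\tau_l),\ x_0^\top\widehat\beta+\widehat Q(\tau_u)\big]\ \Big|\ X,y,J\Big)\to\tau_u-\tau_l\quad\text{in probability}.$$

### 5.3 Basis Pursuit and Other Norms

**Corollary 8** (Standard penalties). *Suppose the features have independent components with a fixed law, $\sigma$ and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, $\mathbb Ey_0^4$ is bounded, and $p/n\to\gamma_0\in(1,\infty)$. Let $g$ be an $\ell_q$ norm with $1\le q\le2$, or the nuclear norm on $\sqrt p\times\sqrt p$ matrices. Then every sequence of fits satisfies Assumptions 1 to 3 and has spread multipliers.*

In this setting, Theorem 3 and Corollaries 6 and 7 apply to basis pursuit with no assumption of sparsity or of a linear model.

## 6 DISCUSSION

Among convex penalties, the ridge penalty is special in having an exact formula for its leave-one-out residuals. The asymptotic proportionality behind GCV holds for all of them, including at interpolation.

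Our convergence is in probability. We do not cover $\sigma=0$ or $\lambda<0$, both of which Patil et al. (2022) allow for ridge regression. Theorem 3 permits tuning over a fixed finite grid, but we have not proved it uniformly over a continuum of $\lambda$. Rates of convergence, and non-Gaussian features with $p\gg n$, are left open.

# Supplementary Material

Appendices A and B establish the comparison inequalities. Appendices C to E prove the results of the paper, and Appendix F states the results quoted from the literature.

**Conventions.** Dividing $y,\widehat\beta,\nu$ by $\sigma$ and replacing $g$ by $g(\sigma\,\cdot)/\sigma^2$, we assume $\sigma=1$. Put $d=p+1$. We identify $\beta$ with the point $w=(\Sigma^{1/2}(\beta^\star-\beta),1)$ of the hyperplane $H=\{w\in\mathbb R^d:w_d=1\}$, and regard $g$ as a function on $H$.

If $Z$ has rows $z_i^\top$, then $y-X\beta=Zw$ and $R=\|\widehat w\|\ge1$. With $\kappa=\|\nu\|/\sqrt n$, conditions (2) give

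$$Z\widehat w=\rho u,\qquad \rho=\lambda\kappa,\qquad g(w)-g(\widehat w)\ge-\frac\kappa n\,u^\top Z(w-\widehat w)\quad(w\in H).\tag{7}$$

Adding one coordinate preserves Assumption 2 and the operator norm bound, so these hold for $z$ and $Z$. Appendices A and B use Assumptions 1 and 2 only.

Throughout, $\xi\sim N(0,I_d)$ is independent of the data and $\zeta=\xi/\sqrt n$. We write $\mathbb B_r$ for the centered ball of radius $r$, and $Z_m$ for the first $m$ rows of $Z$. The support function and Gaussian width of a compact set $S$ are $h_S(v)=\max_{w\in S}v^\top w$ and $\omega(S)=\mathbb Eh_S(\xi)\ge0$. Gradients of Lipschitz functions are set to zero where they do not exist.

## A GAUSSIAN DIRECTIONS

Let $\varphi(w)=\mathbb Ee^{\mathrm iz^\top w}$. Projections of $z$ need not be close to Gaussian. However, $\varphi$ behaves like a Gaussian characteristic function along a random direction, uniformly in the starting point.

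**Lemma 9** (Factorization). *For each fixed $r$,*
$$\sup_{\|w\|\le r,\ |b|\le r}\Big|\varphi(w+b\zeta)-\varphi(w)e^{-bw^\top\zeta-b^2\|\zeta\|^2/2}\Big|\to0\quad\text{in probability}.$$

*Proof.* Let $\theta(w)=\mathbb E[(\mathrm iz+w)e^{\mathrm iz^\top w}]$. Then
$$\frac{d}{db}\Big[\varphi(w+b\zeta)e^{\|w+b\zeta\|^2/2}\Big]=e^{\|w+b\zeta\|^2/2}\,\zeta^\top\theta(w+b\zeta).$$
Since $\|\zeta\|=O_P(1)$, it suffices to prove, for each $r$, that
$$\mathbb E\sup_{\|w\|\le r}|\zeta^\top\theta(w)|\to0.\tag{8}$$

Isotropy gives $\|\mathbb E[zY]\|^2\le\mathbb E|Y|^2$ for any scalar $Y$. In particular, $\|\theta(w)\|\le1+\|w\|$. The Jacobian is
$$D\theta(w)=\mathbb E[(I-zz^\top)e^{\mathrm iz^\top w}]+\mathrm iw\,\mathbb E[z^\top e^{\mathrm iz^\top w}].$$
The real and imaginary parts of the first term have operator norm at most 2. By Assumption 2 and duality, their nuclear norms are $o(n)$, uniformly in $w$. Hence $\|D\theta(w)\|_F^2\le o(n)+2\|w\|^2$.

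Fix $K$, and let $\zeta'$ be an independent copy of $\zeta$. By the Gaussian Poincaré inequality, the total variance of $\theta(w+K\zeta')$ is $o(1)$, uniformly on $\mathbb B_r$. Its mean is
$$\mathbb E\big[(\mathrm iz+w+\mathrm iK^2z/n)\,e^{\mathrm iz^\top w-K^2\|z\|^2/(2n)}\big]=e^{-K^2d/(2n)}\theta(w)+o(1)$$
in norm, because $(\|z\|^2-d)/n\to0$ in probability. Let $\widehat\theta(Y)$ be the projection of $e^{K^2d/(2n)}\theta(Y)$ onto the ball of radius $1+r$. We have shown that
$$\sup_{\|w\|\le r}\mathbb E\|\widehat\theta(w+K\zeta')-\theta(w)\|^2\to0.$$

Let $w(\zeta)$ be a measurable maximizer in (8), and put $Y=w(\zeta)+K\zeta'$. Then the left side of (8) is at most $\mathbb E|\zeta^\top\widehat\theta(Y)|+o(1)$. Comparing the conditional law of $Y$ with that of $K\zeta'$ bounds the mutual information: $I(\zeta;Y)\le nr^2/(2K^2)$.

For a fixed real $v\in\mathbb B_{1+r}$, we have $\mathbb E\exp\{n(\zeta^\top v)^2/(4(1+r)^2)\}\le\sqrt2$. The Donsker–Varadhan inequality, applied to real and imaginary parts, gives
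$$\mathbb E|\zeta^\top\widehat\theta(Y)|^2\le 8(1+r)^2\,\{I(\zeta;Y)+1\}/n.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

Put $\xi_t=\xi+tz/\sqrt n$ and $\mathcal E=\{\|z\|^2\le d+n\}$. Then $\mathbb P(\mathcal E)\to1$.

**Lemma 10** (Shift along an observation). *Fix $r$ and $T$. For a measurable map $w:\mathbb R^d\to\mathbb B_r$, let $A_t=z^\top w(\xi_t)$ and $\chi_t=\xi_t^\top w(\xi_t)/\sqrt n$. Uniformly over such maps, $|t|\le T$, and $T$-Lipschitz functions $F$ with $|F(0,0)|\le T$,*
$$\mathbb E[\mathbb I_{\mathcal E}F(A_t,\chi_t)]=\mathbb EF(A_0+t\chi_0,\chi_0)+o(1),\qquad \mathbb E[\mathbb I_{\mathcal E}(A_t^2+\chi_t^2)]=O(1).$$

*Proof.* The law of $(z,\xi_t)$ has density $\Lambda_n=\exp\{tz^\top\zeta-t^2\|z\|^2/(2n)\}$ relative to that of $(z,\xi)$. The quantities $\mathbb E[\mathbb I_{\mathcal E}\Lambda_n^2]$, $\mathbb EA_0^4$ and $\mathbb E\chi_0^4$ are bounded, so Cauchy–Schwarz gives the second claim.

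For the first, take any sequence of maps and of values of $t$. Pass to a subsequence on which $t$ converges, $d/n\to\gamma_1$, and $(A_0,z^\top\zeta,\chi_0)$ converges in law to some $(A,G,\chi)$. Here $\chi$ is bounded. Conditioning on $\xi$ and applying Lemma 9 at the point $aw(\xi)$ gives, for real $a,b,c$,
$$\mathbb Ee^{\mathrm iaA+\mathrm ibG+\mathrm ic\chi}=\mathbb E\big[e^{\mathrm iaA+\mathrm ic\chi}e^{-ab\chi-b^2\gamma_1/2}\big].$$
Thus $G\sim N(0,\gamma_1)$, and both sides are entire in $b$. At $b=-\mathrm it$ we obtain
$$\mathbb E\big[e^{\mathrm iaA+\mathrm ic\chi}e^{tG-t^2\gamma_1/2}\big]=\mathbb Ee^{\mathrm ia(A+t\chi)+\mathrm ic\chi}.$$
The density $\Lambda_n$ converges jointly in law to $e^{tG-t^2\gamma_1/2}$, which has mean one. By Le Cam's third lemma, $(A_t,\chi_t)$ converges in law to $(A+t\chi,\chi)$. By the second moment bounds, both $\mathbb I_{\mathcal E}(A_t,\chi_t)$ and $(A_0+t\chi_0,\chi_0)$ converge to this limit in $W_1$, which proves the claim. ∎

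## B COMPARISON INEQUALITIES

For Lipschitz $f:[-T,T]\to\mathbb R$ and $\Lambda\ge0$, the fundamental theorem of calculus gives

$$f(0)-\min_{|t|\le T}\Big\{f(t)+\frac{\Lambda t^2}2\Big\}\le\int_{-T}^T\big(-\operatorname{sgn}(t)f'(t)-\Lambda|t|\big)_+dt,\tag{9}$$

with equality if $f$ is convex. Below, $f$ is a Lipschitz function evaluated along a curve whose position at each time has a density. By the theorems of Rademacher and Fubini, the chain rule then holds almost surely at almost every time.

**Lemma 11** (Primal inequality). *Fix $\bar r$. Uniformly over $1\le m\le n$, $r\ge0$ and nonempty compact $S\subseteq\{r\le\|w\|\le\bar r\}$,*
$$\min_{w\in S}\|Z_mw\|\ge r\sqrt m-\omega(S)-o_P(\sqrt n).$$

*Proof.* We may assume $b=r-\omega(S)/\sqrt m>0$. Fix $\epsilon,K>0$, and define
$$V_k(v)=\max_{w\in S}\Big\{v^\top w-\tfrac12\|Z_kw\|^2\Big\},\qquad \tau_k=\epsilon n+(m-k)b^2,\qquad F_k=\mathbb E_\xi V_k(\sqrt{\tau_k}\,\xi).$$

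Condition on $Z_k$, and write $z=z_{k+1}$ and $\tau=\tau_{k+1}$. Since $-\frac12(z^\top w)^2\le sz^\top w+\frac12s^2$ for all $s$,
$$V_{k+1}(\sqrt\tau\xi)\le\min_{|s|\le K}\{f(s)+s^2/2\}=f(0)-\mathcal J,\qquad f(s)=V_k(\sqrt\tau\xi+sz).$$
Here $\mathcal J\ge0$ is the integral in (9) with $T=K$ and $\Lambda=1$.

Put $w=\nabla V_k(\sqrt\tau\xi)$, which lies in $S$ almost surely. Let $A=z^\top w$ and $\chi=\xi^\top w/\sqrt\tau$. Apply Lemma 10 with $t=s\sqrt{n/\tau}$, and combine the contributions of $s$ and $-s$. This gives
$$\mathbb E[\mathbb I_{\mathcal E}\mathcal J]\ge\mathbb E\int_0^K\big(|A|-s(1+\chi)\big)_+ds-o(1).$$
Restrict the integral to $s\le\min\{K,b|A|/\|w\|\}$ and drop the positive part. Given $\xi$, the variable $A/\|w\|$ has second moment one and bounded fourth moment. Also $\mathbb E|\chi|\le C_\epsilon$. Therefore
$$\mathbb E[\mathbb I_{\mathcal E}\mathcal J]\ge br-(1+\mathbb E\chi)b^2/2-C_\epsilon/K^2-o(1).$$

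Convexity of $V_k$ gives $F_k\ge\mathbb E_\xi f(0)+b^2\mathbb E\chi/2-o(1)$. Hence
$$F_{k+1}-F_k\le-br+b^2/2+C_\epsilon/K^2+o(1)-\big(D_k-\mathbb E[D_k\mid Z_k]\big),$$
where $D_k=\mathbb I_{\mathcal E}\mathbb E_\xi\mathcal J$ and the $o(1)$ term is deterministic and uniform. The final terms are martingale differences with bounded second moments, by Lemma 10. Their sum is $O_P(\sqrt n)$.

Finally, $F_0\le mb(r-b)+C\sqrt\epsilon\,n$, while $F_m\ge V_m(0)$ by Jensen's inequality. Summing over $k$ yields
$$\tfrac12\min_S\|Z_mw\|^2\ge\tfrac12mb^2-C\sqrt\epsilon\,n-C_\epsilon n/K^2-o_P(n).$$
Take $\epsilon$ small and then $K$ large. ∎

**Lemma 12** (Dual inequality). *Fix $K,L,\eta>0$. There is $c>0$ such that the following holds for all large $n$, uniformly over $m\le n$ and 1-Lipschitz $\Phi:\mathbb R^d\to\mathbb R$. With probability at least $1-e^{-cn}$, either $\|Z_m\|_{\rm op}>L\sqrt n$ or*
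$$\Phi(Z_m^\top v)\ge\mathbb E_\xi\Phi(\|v\|\xi)-\sqrt m\,\|v\|-\eta n\qquad\text{for all }v\in[-K,K]^m.\tag{10}$$

*Proof.* **Reductions.** When $\|Z_m\|_{\rm op}\le L\sqrt n$, each term of (10) is $C\sqrt n$-Lipschitz in $v$. So we may round $b=\|v\|/\sqrt m$ down to a fixed finite grid. The case $b=0$ is trivial. Otherwise, replace $v$ by $v/b$ and $\Phi$ by $\Phi(b\,\cdot)/b$. After changing $K$ and $\eta$, it suffices to consider $\|v\|^2=m$.

Fix $\epsilon\in(0,1/4)$. Call $v$ *balanced* if $|\sum_{i\le j}v_i^2-j|\le\epsilon^2n/2$ for all $j\le m$. By Hoeffding's inequality for sampling without replacement, a random permutation of $v$ is balanced with probability at least $1/2$. The rows are exchangeable, so we lose at most a factor 2 in the failure probability by considering only balanced $v$.

**A recursion.** We accept or reject the rows in turn, by a rule given below. Let $U_k$ be the set of $v\in[-K,K]^k$ that vanish on rejected rows and satisfy $|\sum_{i\le j}v_i^2-j|\le\epsilon^2n$ for all $j\le k$. Define
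$$a(v)=\sqrt{m+\epsilon n-\|v\|^2},\qquad V_k(\xi)=\min_{v\in U_k}\Big\{\Phi\big(Z_k^\top v+a(v)\xi\big)+\tfrac12\|v\|^2\Big\}.$$
On $U_k$ we have $a_-\le a(v)\le a_+$, where $a_\pm^2=m-k+(\epsilon\pm\epsilon^2)n$. So $V_k$ is $a_+$-Lipschitz.

Condition on $Z_k$ and write $z=z_{k+1}$. Put $c_t=(1+t^2/n)^{-1/2}$, $\Lambda=(a_-^2-K^2)/n$ and $T=2K/\sqrt\epsilon$. For $(v,s)\in U_{k+1}$, the number $t=s\sqrt n/a(v,s)$ satisfies
$$|t|\le T,\qquad s^2\ge\Lambda t^2,\qquad sz+a(v,s)\xi=a(v)\,c_t\xi_t.$$
With $f(t)=V_k(c_t\xi_t)$ and $\mathcal J$ the integral in (9), it follows that
$$V_{k+1}(\xi)\ge\min_{|t|\le T}\{f(t)+\Lambda t^2/2\}\ge V_k(\xi)-\mathcal J.$$

For each $t$, apply Lemma 10 to the map $w(x)=\nabla V_k(c_tx)/\sqrt n$. In its notation, $f'(t)=c_tA_t-c_t^3t\chi_t$. Since $c_t=1+O(1/n)$, the shift by $t\chi$ cancels:
$$\mathbb E\big[\mathbb I_{\mathcal E}(-\operatorname{sgn}(t)f'(t)-\Lambda|t|)_+\big]=\mathbb E(-\operatorname{sgn}(t)A_0-\Lambda|t|)_++o(1).$$
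The laws of $c_t\xi$ and $\xi$ are $O(\sqrt d/n)$ apart in total variation, and the expectation over $z$ is bounded. So we may replace $A_0$ by $A=z^\top\nabla V_k(\xi)/\sqrt n$, which does not depend on $t$. Integration in $t$ gives, for large $n$,
$$\mathbb E[\mathbb I_{\mathcal E}\mathcal J]\le\frac{\mathbb EA^2}{2\Lambda}+o(1)\le\frac{a_+^2}{2n\Lambda}+o(1)\le\frac12+2\epsilon.\tag{11}$$

**Rejection and summation.** Reject row $k+1$ if $\mathcal E$ fails or $\mathbb E_\xi\mathcal J>M_0:=4K^2/\epsilon^2$. By (11), this has conditional probability at most $1/M_0+o(1)$. Let $D_k=\mathbb E_\xi\mathcal J$ for an accepted row and $D_k=0$ otherwise. If $U_k$ is empty, accept the row and put $D_k=0$.

Rejection forces $s=0$, and then $V_{k+1}\ge V_k$. Thus $\mathbb E_\xi V_{k+1}\ge\mathbb E_\xi V_k-D_k$ in every case, with $0\le D_k\le M_0$. By Azuma's inequality, outside an event of exponentially small probability, $\sum_kD_k\le m/2+3\epsilon n$ and at most $2n/M_0$ rows are rejected.

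Given a balanced $v$, set its rejected coordinates to zero. The resulting $v'$ satisfies $\|v-v'\|^2\le\epsilon^2n/2$. Hence $v'\in U_m$ and $a(v')^2\le2\epsilon n$. Therefore
$$\Phi(Z_m^\top v)+\frac m2+C\sqrt\epsilon\,n\ \ge\ \mathbb E_\xi V_m\ \ge\ \mathbb E\Phi(\sqrt{m+\epsilon n}\,\xi)-\frac m2-3\epsilon n.$$
For small $\epsilon$, this implies (10). ∎

**Lemma 13** (Nested families). *Fix $r,L,\eta>0$ and $K\ge1$. Let $\mathcal S$ be a deterministic family of nonempty compact subsets of $\mathbb B_r$, totally ordered by inclusion. Outside an event of probability $o(1)$, uniformly in $\mathcal S$ and $m\le n$, the bound $\|Z_m\|_{\rm op}\le L\sqrt n$ implies*
$$\|Z_mw\|\ge\sqrt m\,\|w\|-\omega(S)-C\eta\sqrt n,\tag{12}$$
$$\big|h_S(Z_m^\top v)-\|v\|\,\omega(S)\big|\le r\sqrt m\,\|v\|+C\eta n,\tag{13}$$
*for all $S\in\mathcal S$, all $w\in S$, and all $v$ within distance $\eta\sqrt n$ of $[-K,K]^m$. The constant $C$ depends only on upper bounds for $r$, $L$ and $\gamma$.*

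*Proof.* Group the sets by the value of $\lfloor K\omega(S)/(\eta\sqrt n)\rfloor$. There are at most $1+Kr\sqrt{d/n}/\eta$ groups. For each group, let $S^-$ be the intersection of its members and $S^+$ the closure of their union. By compactness, these are Hausdorff limits of members, so $\omega(S^+)-\omega(S^-)\le\eta\sqrt n/K$.

For (12), apply Lemma 11 to the sets $S^+\cap\{\|w\|\ge j\eta\}$. For (13), apply Lemma 12 to $h_{S^-}/r$ and $-h_{S^+}/r$. The operator norm bound extends the result from the cube to its neighborhood. ∎

## C PROOFS OF THEOREMS 1 AND 3 AND PROPOSITION 5

Assume the multipliers are spread. Choose $L$ and $M$ so that
$$\|Z\|_{\rm op}\le L\sqrt n,\qquad R\le M\tag{14}$$
with probability as close to one as desired. Fix a small $\epsilon$ with $1/\epsilon$ an integer, and put $\eta=\epsilon^2$ and $\epsilon_1=\epsilon^{1/5}$. Choose $K$ large enough that $u$ is within $\eta\sqrt n$ of $[-K,K]^n$, again with probability as close to one as desired.

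We work on these events, and discard finitely many others of probability $o(1)$. Constants $C$ depend on $L,M,\gamma,M_4$, but not on $\epsilon$ or $K$.

Independently of the data, partition the rows at random into $1/\epsilon$ blocks of nearly equal size. Fix a block $B$ of size $m$. Chebyshev's inequality for sampling without replacement, applied to the truncation of $u$, gives
$$\big|\|u_B\|-\sqrt m\big|\le3\eta\sqrt n.\tag{15}$$

### C.1 The Nearly Optimal Set Is Small

Let $t_1=g(\widehat w)+\kappa\epsilon_1$, and define the closed convex set
$$N=\big\{w\in H:\ g(w)\le t_1,\ \|Z_{-B}w\|\le(\rho+\epsilon_1)\sqrt n\big\},$$
which contains $\widehat w$. We claim that
$$\operatorname{diam}N\le\Delta:=C\epsilon^{1/20}.\tag{16}$$

For $w\in H$, let $s(w)$ be the norm of its first $p$ coordinates. Define
$$S_{t,s}=\{w\in H:g(w)\le t,\ s(w)\le s\},\qquad \ell(s)=\sqrt{1+s^2}-\omega(S_{t_1,s})/\sqrt n.$$
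We have $S_{t,as+(1-a)s'}\supseteq aS_{t,s}+(1-a)S_{t,s'}$ for $a\in[0,1]$, so the width is concave in $s$. Hence $\ell$ is $(1/C)$-strongly convex on the interval of $s\le M+2$ for which $S_{t_1,s}$ is nonempty.

For each $s$ in the grid $\eta\mathbb Z\cap[0,M+2]$, apply Lemma 13 to the family $\{S_{t,s}\}_t$, with $r=\sqrt{1+s^2}$. Do this for both $Z$ and $Z_{-B}$. The conclusions hold for every $t$, including the random $t_1$.

By (7), $h_{S_{t_1,s}}(-Z^\top u)\le-n(\rho-\epsilon_1)$. So (13) gives
$$\ell(s)\ge\rho-C\epsilon_1\tag{17}$$
at every grid point in the domain of $\ell$. In particular, $\rho\le M+4$ and $\omega(S_{t_1,s})\le C\sqrt n$.

Conversely, let $w\in N\cap\mathbb B_{M+1}$, and round $s(w)$ up to a grid point $s$. Then (12) for $Z_{-B}$ gives $\ell(s)\le\rho+C\epsilon_1$. If two such grid points are not adjacent, there is a grid point in the middle third between them. Applying (17) there, strong convexity shows that they differ by at most $C\sqrt{\epsilon_1}$.

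Thus $\|w\|^2$ varies by at most $C\sqrt{\epsilon_1}$ over the convex set $N\cap\mathbb B_{M+1}$. The identity
$$\|w-w'\|^2=2\|w\|^2+2\|w'\|^2-4\|(w+w')/2\|^2$$
bounds the diameter of this set by $\Delta$. For small $\epsilon$ we have $\Delta<1$. Since $N$ is convex and contains $\widehat w\in\mathbb B_M$, it cannot leave $\mathbb B_{M+1}$. This proves (16).

### C.2 Multipliers to Held-Out Residuals

For $q\in\eta\mathbb Z\cap[0,M+5]$, let
$$W_{t,q}=\{w\in H:g(w)\le t,\ \|Z_{-B}w\|\le q\sqrt n\}.$$
Let $w_q$ be the least-norm minimizer of $g$ subject to $\|Z_{-B}w\|\le q\sqrt n$. We consider only those $q$ for which $w_q$ exists and lies in $\mathbb B_{M+1}$.

Condition on $Z_{-B}$, which determines these objects. For each $q$, apply Lemma 13 to $Z_B$, with $r=\Delta$ and the family of nonempty sets $W_{t,q}-w_q$ that lie in $\mathbb B_\Delta$. The entries of $Z_Bw_q$ are i.i.d. with bounded fourth moments. If $K$ was chosen large enough, the following also hold for every $q$:

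- $Z_Bw_q$ is within $\eta\sqrt n$ of $[-K,K]^m$;
- its empirical distribution is within $\eta$ of the law of $z^\top w_q$ in $W_2$.

Now choose $q$ by rounding $\|Z_{-B}\widehat w\|/\sqrt n$ up to the grid, and let $W=W_{g(\widehat w),q}$. Then $\widehat w\in W\subseteq N$. So $W$ is compact, $w_q$ exists and belongs to $W$, and $S=W-w_q\subseteq\mathbb B_\Delta$. Put
$$v=Z_Bw_q,\qquad \Gamma=\omega(S)+\rho\|u_B\|.$$
Note that $\|v\|=(R+O(\Delta))\sqrt m$.

For every $w\in W$, (7) gives $u^\top Zw\ge n\rho$. Hence
$$u_B^\top Z_Bw\ge n\rho-\|u_{-B}\|\big(\rho\|u_{-B}\|+\eta\sqrt n\big)\ge\rho\|u_B\|^2-\eta n.$$
The minimum of the left side over $W$ is $u_B^\top v-h_S(-Z_B^\top u_B)$. By (13) and (15),
$$u_B^\top v\ge\|u_B\|\,\Gamma-C\Delta m.\tag{18}$$
On the other hand, $v=\rho u_B-Z_B(\widehat w-w_q)$. So (13) also gives
$$\|v\|^2\le\rho\|u_B\|\|v\|+h_S(-Z_B^\top v)\le\|v\|\,\Gamma+C\Delta m.\tag{19}$$
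Eliminating $\Gamma$ from (18) and (19) yields $u_B^\top v\ge\|u_B\|\|v\|-C\Delta m$. With the estimates of the two norms, this gives
$$\|Z_Bw_q-Ru_B\|^2\le C\Delta m.\tag{20}$$

**Proof of Theorem 1.** By isotropy, the law of $z^\top w_q$ is within $\|w_q-\widehat w\|\le\Delta$ of $P$ in $W_2$. By (20), the empirical distribution of $Ru_B$ is therefore within $C\sqrt\Delta$ of $P$. This holds for every block, and $W_2^2$ is convex under mixtures. Letting $\epsilon\to0$ proves (5).

Conversely, suppose (5) holds. An optimal coupling, the bound $R\ge1$ and Assumption 1 give
$$\frac1n\sum_i(|u_i|-K/2)_+^2\le C/K^2+o_P(1).$$
Since $a^2\mathbb I\{|a|>K\}\le4(|a|-K/2)_+^2$, the multipliers are spread. ∎

### C.3 Held-Out Residuals to Leave-One-Out Residuals

Let $\lambda$ be deterministic. For $I\subseteq B$, consider problem (1) without the rows in $I$. Let $T_I$ be the closed convex set of feasible points whose objective is at most that of $\widehat w$. We claim that $T_I\subseteq N$.

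This is immediate for $\lambda=0$. For $\lambda>0$ and $w\in T_I$, put $D=Z(w-\widehat w)$. Expanding the objective gives
$$\lambda\{g(w)-g(\widehat w)\}\le-\frac\rho n\,u_{-I}^\top D_{-I}-\frac1{2n}\|D_{-I}\|^2.$$
Together with (7), this implies
$$g(w)-g(\widehat w)\le\kappa\|D_{-I}\|/\sqrt n,\qquad \|D_{-I}\|^2\le2\rho\,u_I^\top D_I.$$

Suppose also that $w\in N$. Both $w$ and $\widehat w$ lie in $S_{t_1,s}$ for the largest grid point $s$, and this set has width at most $C\sqrt n$. Applying (13) to $\pm u_I$, padded with zeros, gives $|u_I^\top D_I|\le C\sqrt\epsilon\,n$. Hence, for small $\epsilon$,
$$\|D_{-I}\|\le C\epsilon^{1/4}\sqrt n<\epsilon_1\sqrt n.$$
So every point of $T_I\cap N$ satisfies both inequalities defining $N$ strictly. A closed convex function is continuous on any segment in its domain. Therefore a segment in $T_I$ starting at $\widehat w$ cannot leave $N$, which proves the claim.

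**Proof of Theorem 3.** By the claim, $T_I$ is compact. So $\widehat w_{-B}$ and all $\widehat w_{-i}$ with $i\in B$ are minimizers, and lie in $N$.

Conditionally on $Z_{-B}$, Chebyshev's inequality gives $\|Z_B(\widehat w_{-B}-w_q)\|^2\le2m\|\widehat w_{-B}-w_q\|^2$ for all grid points $q$, with probability tending to one. By (16) and (20),
$$\|Z_B\widehat w_{-B}-Ru_B\|^2\le C\Delta m.$$

Let $B(i)$ be the block containing $i$, and put $b_i=\widehat w_{-i}-\widehat w_{-B(i)}$. This vector is independent of $z_i$, so
$$\mathbb E\sum_i(z_i^\top b_i)^2\,\mathbb I\{\|b_i\|\le\Delta\}\le\Delta^2n.$$
On our events, every indicator equals one. By Markov's inequality, outside a further event of probability at most $\Delta$, we obtain $\sum_i(e_i-Ru_i)^2\le C\Delta n$. Letting $\epsilon\to0$ proves the first part of (6).

The second part follows from
$$\mathbb E_J\Big(\frac{e_J}{u_J}-R\Big)^2=\frac1n\sum_{i:\,u_i\ne0}(e_i-Ru_i)^2.$$
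The atoms of $\widehat P^{\rm gcv}$ are $(e_J/u_J)u_i$. Both Wasserstein bounds now follow from (5) and (6). ∎

**Proof of Proposition 5.** The preceding argument used Assumption 2, the bound on $p/n$ and the operator norm bound only through Lemma 13. For Gaussian $Z$, (F5) replaces Lemmas 11 and 12 in the proof of that lemma. It holds in every dimension and for all $v$, with failure probability $e^{-cn}$ for each group. There are $e^{o(n)}$ groups, so a union bound applies. If $\nu$ is unique and $\lambda$ is deterministic, left rotation invariance of $Z$ makes $u/\sqrt n$ uniform on the sphere, so the multipliers are spread. ∎

## D PROOF OF THEOREM 2

Work on the event (14). Fix $\alpha\in(0,1)$ and a small $\eta$, to be chosen in terms of $\alpha$. We use thresholds $K_1<\dots<K_{l+1}$, with $l=\lceil\eta^{-2}\rceil$. The first is large, and each later one is chosen large in terms of its predecessor. We show that the entries of $u$ exceeding $K_{l+1}$ in absolute value have norm below $\alpha\sqrt n$, except with probability $\alpha+o(1)$.

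### D.1 A Basic Inequality

Round $s(\widehat w)$ up to $s\in\eta\mathbb Z$, and let $r=\sqrt{1+s^2}\le R+\eta$. Let $S$ be the set $S^-$ attached to $S_{g(\widehat w),s}$ in the proof of Lemma 13, with $K=1$. Then $S\subseteq H\cap\mathbb B_r$ belongs to a deterministic list of bounded length. By (12) and (7),
$$\omega(S)\ge(R-\rho-C\eta)\sqrt n,\qquad h_S(-Z^\top u)\le-n\rho.\tag{21}$$

For each set on the list, define
$$\bar w=\mathbb E\nabla h_S(\xi),\qquad \Psi(x)=\mathbb Eh_S(\xi+x)-\omega(S)-\bar w^\top x.$$
The function $\Psi$ is convex, nonnegative and $2r$-Lipschitz. Since $S\subseteq H$, it does not depend on the last coordinate of $x$. Subadditivity of $h_S$ gives
$$\mathbb Eh_S(b\xi+x)\ge b\,\omega(S)+\bar w^\top x+\Psi(x)\qquad(0\le b\le1).\tag{22}$$

For some $j\le l$, the entries of $u$ with absolute value in $(K_j,K_{j+1}]$ have norm at most $\eta\sqrt n$. Let $u'$ be the part of $-u$ with absolute values at most $K_j$. Let $u''$ be the part with absolute values above $K_{j+1}$. Its support $I$ has size at most $n/K_{j+1}^2$.

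Approximate $u''$ by a point $v$ of a deterministic $\eta\sqrt n$-net of the ball of radius $\sqrt n$ in $\mathbb R^I$. The number of possible pairs $(I,v)$ is at most $e^{c'n}$, where $c'\to0$ as $K_{j+1}\to\infty$.

For each fixed $(S,I,v)$, condition on $Z_I$. Apply Lemma 12 to the other rows, with $K=K_j$ and $\Phi=h_S(\cdot+Z^\top v)/r$. For large $K_{j+1}$, a union bound makes the conclusion valid for the random triple. With $b=\|u'\|/\sqrt n$, we get
$$h_S(-Z^\top u)\ge\sqrt n\,\mathbb E_\xi h_S\big(b\xi+Z^\top v/\sqrt n\big)-bRn-C\eta n.\tag{23}$$

Moreover, $|v^\top Z\bar w|\le\sqrt n\|Z_I\bar w\|\le\eta n$ for large $K_1$, with probability tending to one. Indeed, for any $T$,
$$\|Z_I\bar w\|^2\le T^2|I|+\sum_i(z_i^\top\bar w)^2\,\mathbb I\{|z_i^\top\bar w|>T\},$$
and the last sum is at most $Cn/T^2+o_P(n)$. Combining (21) to (23) now gives
$$(1-b)\rho+\Psi(Z^\top v/\sqrt n)/\sqrt n\le C\eta.\tag{24}$$

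Suppose $\|u''\|\ge\alpha\sqrt n$. Then $1-b\ge\alpha^2/2$, so $\rho\le C\eta/\alpha^2$. For small $\eta$, this is a contradiction in case (a).

### D.2 Independent Components

In case (b), the same supposition and (21) give, for small $\eta$,
$$\omega(S)\ge\sqrt n/2,\qquad \|v\|\ge\alpha\sqrt n/2.\tag{25}$$
We show that (25) forces $\Psi(Z^\top v/\sqrt n)\ge c_1\sqrt n$, with $c_1>0$ independent of $\eta$. This contradicts (24) for small $\eta$.

Write $X\Sigma^{-1/2}=X'+X''$, where $X'$ is obtained by truncating the entries at a large level $T$ and centering them. Fix $S$ and $v$ satisfying (25). The coordinates of $Y=X'^\top v/\sqrt n$ are independent and centered. They have variance at least $\alpha^2/8$, and fourth moments bounded uniformly in $T$. By Hölder's inequality, $\mathbb E|Y_k|\ge2c_0$ for some $c_0=c_0(\alpha)\in(0,1)$.

The conditional expectation of $Y_k$ given $\mathbb I\{Y_k>0\}$ takes one value at least $c_0$ and one at most $-c_0$. Thus $Y_k$ dominates, in convex order, every centered variable with values in $[-c_0,c_0]$.

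Apply this coordinatewise to $a$ times a standard Gaussian clipped to $[-A,A]$, where $A\ge1$ and $a=c_0/A$. Since $\mathbb E\Psi(a\xi)=(\sqrt{1+a^2}-1)\omega(S)\ge a^2\sqrt n/6$,
$$\mathbb E\Psi(Y)\ge a^2\sqrt n/6-2ra\sqrt{d\,\mathbb E(|\xi_1|-A)_+^2}.$$
For a large constant $A$, the right side is at least $3c_1\sqrt n$, with $c_1>0$ independent of $T$ and $\eta$.

By (F2) and the $4+\mu$ moment bound, we can choose $T$ so that $2r\|X''\|_{\rm op}\le c_1\sqrt n$ with probability at least $1-\alpha$. The map $X'\mapsto\Psi(Y)$ is convex and $2r$-Lipschitz in the Frobenius norm. By (F1), $\mathbb P(\Psi(Y)<2c_1\sqrt n)\le Ce^{-c_2n}$, where $c_2>0$ does not depend on the thresholds.

For large $K_1$, a union bound covers all $(S,I,v)$. Hence $\Psi(Z^\top v/\sqrt n)\ge c_1\sqrt n$, as required. ∎

## E PROOFS OF THEOREM 4 AND THE COROLLARIES

**Proof of Theorem 4.** After a change of variables, $\Sigma=I$. Take any sequence of matrices with $I\preceq A\preceq3I$, fix $\theta>0$, and let $\Omega=(\theta A)^{-1}$. The Sherman–Morrison formula gives
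$$e_i=(1+q_i)\nu_i,\qquad q_i=x_i^\top(X_{-i}^\top X_{-i}/n+\Omega)^{-1}x_i/n.$$
By (6) and exchangeability, $e_i-(R/\kappa)\nu_i\to0$ in probability for $i=1,2$. Each $e_i$ has a density bounded by one, and $q_i=O_P(1)$. Hence $1+q_i-R/\kappa\to0$, and so $q_1-q_2\to0$, in probability.

The resolvent identity gives $|q_i-\theta x_i^\top Ax_i/n|\le9\theta^2\|X\|_{\rm op}^4/n^2$. Since $\theta$ is arbitrary, $(x_1^\top Ax_1-x_2^\top Ax_2)/n\to0$ in probability. This quantity is bounded in $L^2$, so it also converges in $L^1$. Jensen's inequality gives $\mathbb E|x_1^\top Ax_1-\operatorname{tr}A|=o(n)$. Every symmetric contraction is a difference of two such matrices $A$, and Assumption 2 follows. ∎

**Proof of Corollary 6.** On the event $R\le M\sigma$, the law $P$ lies in a fixed set of laws with bounded fourth moment. This set is $W_2$-compact, and $Q\mapsto\int t\,dQ$ is $W_2$-continuous. Apply Theorem 3. ∎

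**Proof of Corollary 7.** Work on (14). Fix $a>0$, and put $\bar\gamma=\gamma+1$ and $b=ac/(2\bar\gamma)$. Define
$$S=\big\{w\in\mathbb B_M:|\varphi(aw)|\ge e^{-b^2\bar\gamma/2}\big\}.$$
Since $|\varphi(aw-b\zeta)|\le1$, Lemma 9 gives $ab\,h_S(\zeta)\le b^2\bar\gamma+o_P(1)$. By uniform integrability, $\omega(S)\le(c/2+o(1))\sqrt n$.

By (12), $\widehat w\in S$ would imply $R-\rho\le c/2+o_P(1)$. Therefore, for each fixed $a$, with probability tending to one,
$$|\varphi(a\widehat w)|\le e^{-a^2c^2/(8\bar\gamma)}.$$
Now $a\mapsto\varphi(a\widehat w)$ is the characteristic function of $P$. By bounded convergence and (F4), the largest $P$-mass of an interval of length $1/T$ is at most $C/T+o_P(1)$.

An optimal coupling then bounds the uniform distance between the distribution functions by
$$T^2W_2^2(\widehat P,P)+C/T+o_P(1).$$
Let $n\to\infty$ and then $T\to\infty$. The largest atoms of both laws are also $o_P(1)$, which gives the coverage statement. ∎

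**Proof of Corollary 8.** By Theorem 2(b), only Assumption 3 needs proof. By (F3), the minimum $\ell_2$ norm interpolator $b$ exists with probability tending to one, and $\|b\|=O_P(1)$. Comparing any fit with $b$ and with $0$ gives $g(\widehat\beta)\le g(b)$ and $\|X\widehat\beta\|\le2\|y\|$.

For an $\ell_q$ penalty, Hölder's inequality gives $\|\widehat\beta\|_1\le\sqrt p\,\|b\|$. Let $V=\{v:\|v\|=1,\ \|v\|_1\le\epsilon\sqrt p\}$. For any $A>0$,
$$\omega(V)\le\sqrt p\,\Big\{\epsilon A+\sqrt{\mathbb E(|\xi_1|-A)_+^2}\Big\}.$$
For the nuclear norm, $\|\widehat\beta\|_*\le p^{1/4}\|b\|$. Here let $V=\{v:\|v\|=1,\ \|v\|_*\le\epsilon p^{1/4}\}$, which has width at most $2\epsilon\sqrt p$.

In both cases $\omega(V)/\sqrt n$ can be made arbitrarily small. The same holds for $\Sigma^{1/2}V$, by the Sudakov–Fernique inequality. For small $\epsilon$, Lemma 11 gives $\min_{v\in V}\|Xv\|\ge c\sqrt n$ with probability tending to one. Either $\|\widehat\beta\|\le\|b\|/\epsilon$, or $\widehat\beta/\|\widehat\beta\|\in V$ and $\|\widehat\beta\|\le2\|y\|/(c\sqrt n)$. Hence $R=O_P(1)$. ∎

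## F SUPPLEMENTARY RESULTS

The constants below are absolute.

**(F1)** (Talagrand, 1996.) If $F$ is a convex $\Lambda$-Lipschitz function of independent variables bounded by $T$, then $\mathbb P(|F-\mathbb EF|>t)\le Ce^{-ct^2/(\Lambda T)^2}$.

**(F2)** (Latała, 2005.) An $n\times p$ matrix $A$ with i.i.d. centered entries satisfies $\mathbb E\|A\|_{\rm op}\le C\sqrt{n+p}\,(\mathbb EA_{11}^4)^{1/4}$.

**(F3)** (Bai and Yin, 1993.) If these entries have a fixed law with unit variance and finite fourth moment, and $p/n\to\gamma_0>1$, then the $n$th singular value of $A/\sqrt n$ tends to $\sqrt{\gamma_0}-1$ in probability.

**(F4)** (Esseen, 1968.) A law with characteristic function $\psi$ gives mass at most $CT^{-1}\int_{-T}^T|\psi(a)|\,da$ to any interval of length $1/T$.

**(F5)** (Gordon, 1985, 1988, with Gaussian concentration.) Let $G$ be an $m\times d$ standard Gaussian matrix, and let $S\subseteq\{r_0\le\|w\|\le r\}$ be nonempty and compact. With probability at least $1-Ce^{-ct^2}$,
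$$\min_{w\in S}\|Gw\|\ge r_0\sqrt m-\omega(S)-rt,\qquad \sup_{\|v\|=1}\big|h_S(G^\top v)-\omega(S)\big|\le r(\sqrt m+t).$$
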